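\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ln}[1]{\left\lVert #1\right\rVert_{L^2}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Second-Moment Proof of the Error Bound for Averaged Locally Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private stochastic gradient descent perturbs each gradient before it leaves its
owner. For step sizes $\eta k^{-\alpha}$ with $0\le\alpha<1$, Shi, Xie, Jiang, Kong and He
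(2025) bound the mean squared error of the averaged iterate, with the efficient variance as
the first term. The established route to such bounds passes through a sharp estimate of the
fourth moment of the iterates. We give a proof that omits this stage. One tangent-line
inequality bounds the linearization error by the expected decrease of a Huber function.
That error then telescopes, by the same summation by parts that handles the linear term.
The proof needs only finite noise variance, and it gives a smaller bound with an explicit
constant. Because bounded gradients rule out global strong convexity, we prove the theorem
in both of its consistent forms: with linearly growing gradients and global strong
convexity, and with bounded gradients, local strong convexity and Laplace or Gaussian noise.
\end{abstract}

\section{Introduction}

Models trained on personal records can reveal those records. Differential privacy
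\citep{dwork} limits this risk, and stochastic gradient descent (SGD) is usually made private
by adding noise to bounded gradients \citep{abadi}. Under local differential privacy (LDP),
each user adds the noise, so the server need not be trusted \citep{kasi,duchi}.

\citet{shi} study the one-pass algorithm LDP-SGD and its average LDP-ASGD. Their main
accuracy result, Theorem~4 of that paper, bounds the mean squared error of the average by
$\tr(A^{-1}SA^{-1})/n$ plus further terms. Here $A$ is the Hessian at the optimum
$\theta^*$, and $S$ is the covariance of the privatized gradient there. Their Theorem~3 is
the companion bound for the last iterate.

Results of this kind originate with \citet{ruppert} and \citet{pj}. The simplest mean-square
proof we know is that of \citet{bm}, which has three stages. It solves a recursion for
$E\|\theta_k-\theta^*\|^2$. It derives and solves a second, longer recursion to show that
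$E\|\theta_k-\theta^*\|^4=O(\eta_k^2)$, where $\eta_k$ is the step size. Finally, it
linearizes the gradient and sums by parts. The second stage is there because the
linearization error is quadratic and is estimated in $L^2$ one term at a time. \citet{gp}
sharpen the third stage by a spectral analysis, and take the same fourth-moment rate as
their input. \citet{gb} reaches that rate under local strong convexity by an induction that
couples moments of different orders. The termwise estimate remains in current use
\citep{llz}.

We estimate the whole sum of the linearization errors instead. Our contributions are these.
\begin{enumerate}
\item We remove the second stage. The one-step inequality from the first stage, composed
with a concave function, already bounds each linearization error by an expected difference
quotient; see \eqref{key}. The third stage sums such quotients anyway. No moment of order
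above two occurs in the proof, either for the iterates or for the noise.
\item We obtain Theorems~3 and~4 and Corollary~1 of \citet{shi}, over their full ranges
of $\alpha$. Our version of their Theorem~4 has one term fewer, an explicit constant and,
for $\alpha>0$, a smaller remainder.
\item A function with bounded gradient cannot be strongly convex on all of $\R^d$
\citep{bach,nguyen}. Our main proof therefore allows linear growth of the gradient. We then
apply the same argument to bounded gradients with strong convexity only near $\theta^*$.
This case needs a tail condition on the noise, which all the mechanisms in \citet{shi}
satisfy. We show that the bound can fail without one.
\end{enumerate}

The closest earlier idea is due to \citet[Proposition~7]{bach}. For self-concordant
objectives with bounded gradients and a constant step, he controls the linearization error
through the cumulative excess risk, whose higher moments he estimates separately. Bounding
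a sum by the drift of a Lyapunov function is standard for Markov chains \citep{mt}, and our
function is that of \citet{huber}. What we believe to be new is their use to obtain the
efficient mean-square bound from the second-moment inequality alone.

Section~\ref{sec:pre} collects elementary tools and Section~\ref{sec:meth} describes the
algorithm. Section~\ref{sec:thm} states the results and Section~\ref{sec:con} concludes.
Appendix~\ref{app:main} contains the entire proof of the main theorem.
Appendix~\ref{app:local} treats local strong convexity.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[LDP]
A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-locally differentially private if
$\Pr\{\mathcal M(x)\in G\}\le e^{\varepsilon}\Pr\{\mathcal M(x')\in G\}+\delta$ for all
records $x,x'$ and all measurable sets $G$.
\end{definition}

Privacy enters our analysis only through the distribution of the added noise. Throughout,
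$\|\cdot\|$ is the Euclidean norm, $\Ln{U}=(E\|U\|^2)^{1/2}$, and
\[
\eta_k=\eta k^{-\alpha},\qquad \eta>0,\quad 0\le\alpha<1,\qquad
\bar\eta_n=\frac1n\sum_{k=1}^n\eta_k\le\frac{\eta n^{-\alpha}}{1-\alpha}.
\]
We use two classical facts, both proved in Appendix~\ref{app:tools}. The first is a form of
the lemma of \citet{chung}, with the splitting of time used by \citet{bm}. The second is the
usual summation by parts for averaged algorithms \citep{pelletier,bm}.

\begin{proposition}[Scalar recursion]\label{prop:rec}
Let $v_k\ge0$, $\mu,b>0$ and $0\le j<n$. Suppose that $\mu\eta_k\le1$ and
$v_k\le(1-\mu\eta_k)v_{k-1}+b\eta_k^2$ for $j<k\le n$. Then
\[
v_n\le b\eta_{j+1}/\mu+v_je^{-\mu(n-j)\eta_n}.
\]
\end{proposition}

\begin{proposition}[Difference quotients]\label{prop:abel}
Put $a_0=0$ and $a_k=1/\eta_k$. For square-integrable random vectors $U_0,U_1,\dots$,
\[
\Ln{\sum_{k=1}^n\frac{U_{k-1}-U_k}{\eta_k}}\le
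B_n(U):=\sum_{k=1}^n(a_k-a_{k-1})\Ln{U_{k-1}}+a_n\Ln{U_n}.
\]
If $\Ln{U_{k-1}}\le c\sqrt{\eta_k}$ for all $k\ge1$, then
$B_n(U)\le3c/\sqrt{\eta_n}=o(\sqrt n)$.
\end{proposition}

Write $E_k$ for conditional expectation given the history up to time $k$. Martingale
differences are orthogonal, so every adapted square-integrable sequence satisfies
\begin{equation}\label{orth}
\Ln{\sum_{k=1}^n(U_k-E_{k-1}U_k)}\le N_n(U):=\Big(\sum_{k=1}^nE\|U_k\|^2\Big)^{1/2}.
\end{equation}

\section{Methodology}\label{sec:meth}

The records $x_1,x_2,\dots$ are i.i.d., the loss $f(\theta,x)$ is differentiable in $\theta$,
and the risk $F(\theta)=Ef(\theta,x_1)$ is convex on $\R^d$ with minimizer $\theta^*$.
From a fixed $\theta_0$, the LDP-SGD and LDP-ASGD estimators are
\begin{equation}\label{alg}
\theta_k=\theta_{k-1}-\eta_kg_k,\qquad
g_k=\nabla f(\theta_{k-1},x_k)-C_0\omega_k,\qquad
\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k.
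\end{equation}
The noise vectors $\omega_k$ are centered, mutually independent and independent of the
records. \citet{shi} take them to be i.i.d.\ with finite variance, but also let the privacy
budget vary between users. To cover both cases, we assume only that the variables
$\|\omega_k\|^2$ are uniformly integrable. Set
\[
\Omega=\sup_kE\|\omega_k\|^2,\qquad \sigma^2=C_0^2(1+\Omega).
\]

\begin{condition}\label{c1}
There are $C_0>0$ and $L\ge0$ with
$\|\nabla f(\theta,x)\|^2\le C_0^2+L^2\|\theta-\theta^*\|^2$ for all $\theta$ and $x$.
\end{condition}

\begin{remark}
Condition~1 of \citet{shi} is the case $L=0$. Allowing $L>0$ admits, for instance, the
logistic loss with bounded covariates and a ridge penalty. The penalty does not depend on
the record, so it leaves the sensitivity of the gradient unchanged.
\end{remark}

\begin{example}[Laplace and Gaussian noise]\label{ex}
In each of the three mechanisms of \citet{shi}, $\omega_k=s_kZ_k$. The vector $Z_k$ has
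independent standard Laplace or standard normal coordinates, and the scale $s_k$ is set by
the budget of user $k$. If $\Omega<\infty$, the scales are bounded. Then
$\sup_kEe^{a\|\omega_k\|}<\infty$ for some $a>0$, which implies uniform integrability.
\end{example}

\section{Theoretical properties}\label{sec:thm}

\subsection{Strongly convex objectives}\label{sec:global}

The next two conditions are those of \citet{shi}. They refer to a set
$\Theta\subseteq\R^d$, which in this subsection is the whole space.

\begin{condition}\label{c2}
There are $0<m\le M$ such that, for all $\theta,\theta'\in\Theta$,
\[
\frac m2\|\theta'-\theta\|^2\le F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle
\le\frac M2\|\theta'-\theta\|^2.
\]
\end{condition}

\begin{condition}\label{c3}
The Hessian $\nabla^2f(\theta^*,x_1)$ exists almost surely and has mean $A$. For some
$C_1>0$ and all $\theta\in\Theta$,
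\[
\|\nabla F(\theta)-A(\theta-\theta^*)\|\le C_1\|\theta-\theta^*\|^2.
\]
\end{condition}

Let $\delta_n=E\|\theta_n-\theta^*\|^2$ and $\bar\delta_n=E\|\bar\theta_n-\theta^*\|^2$. Define
\[
g_k^*=\nabla f(\theta^*,x_k)-C_0\omega_k,\qquad
S_n=\frac1n\sum_{k=1}^nE(g_k^*g_k^{*\top}),\qquad
\psi_\beta(n)=\int_1^nt^{\beta-1}\,dt.
\]
For i.i.d.\ noise, $S_n$ is the matrix $S$ of \citet{shi}. When the step is constant
($\alpha=0$), we assume the stability condition $\eta L^2\le m$. It imposes nothing in their
case $L=0$. For $\alpha>0$, the value of $\eta$ is arbitrary.

\begin{theorem}\label{thm:sgd}
Under Conditions~\ref{c1} and~\ref{c2} with $\Theta=\R^d$, for every $\alpha\in[0,1)$,
\[
\delta_n\le\frac{\sigma^2\eta}{mn^{\alpha}}+o(n^{-\alpha}).
\]
\end{theorem}

Theorem~\ref{thm:sgd} and its proof are standard. Our main result concerns the average.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c3} with $\Theta=\R^d$, for every $\alpha\in[0,1)$ and $n\ge1$,
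\begin{equation}\label{expansion}
\Ln{\bar\theta_n-\theta^*+\frac1n\sum_{k=1}^nA^{-1}g_k^*}
\le\frac{C_1\sigma^2}{m^2}\,\bar\eta_n+q_n,
\end{equation}
where $q_n=o(n^{-1/2})$ if $\alpha>0$ and $q_n=O(n^{-1/2})$ if $\alpha=0$. Consequently,
\begin{equation}\label{mse}
\bar\delta_n\le\frac{\tr(A^{-1}S_nA^{-1})}{n}
+\frac{C_1^2\sigma^4\eta^2}{m^4n}\,\psi_{1-2\alpha}(n)
+o\Big(\frac{1+\psi_{1-2\alpha}(n)}{n}\Big).
\end{equation}
\end{theorem}

Finite-sample expressions for the remainders are given in \eqref{deltan} and \eqref{qn}.

\begin{remark}
Theorem~4 of \citet{shi} states that
\begin{equation}\label{source}
\bar\delta_n\le\frac{\tr(A^{-1}SA^{-1})}{n}+\frac{\sigma^2}{mn}
+\frac{C_1C_{3,0}\eta^2}{m^2n}\,\psi_{1-2\alpha}(n)
+o\Big(\frac{1+\psi_{1-\alpha}(n)}{n}\Big).
\end{equation}
\begin{itemize}
\item \textbf{Constants:} Since $\psi_{1-2\alpha}\le\psi_{1-\alpha}$, the bound \eqref{mse}
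implies \eqref{source} with $C_{3,0}=C_1\sigma^4/m^2$, and the term $\sigma^2/(mn)$ can be
dropped. Their $C_{3,0}$ is defined in a supplement that we have not seen, so we do not
compare numerical values. For $\alpha>0$ its value is immaterial, because the remainder in
\eqref{source} absorbs the third term.
\item \textbf{Convergence rate:} By \eqref{expansion}, $\bar\delta_n=O(n^{-2\alpha})$ for
$\alpha\le1/2$ and $\bar\delta_n=O(n^{-1})$ for $\alpha\ge1/2$. These are the rates in their
Table~1. They do not follow from \eqref{source} as printed, whose remainder is only
$o(n^{-\alpha})$.
\item \textbf{Dimension and privacy:} The noise affects the two explicit terms of
\eqref{mse} only through $S_n$ and $\Omega$.
\end{itemize}
\end{remark}

\begin{corollary}[Asymptotic properties]\label{cor}
In Theorem~\ref{thm:main}, let the noise be i.i.d.\ and let $1/2<\alpha<1$. Then
$n\bar\delta_n\to\tr(A^{-1}SA^{-1})$, and $\sqrt n(\bar\theta_n-\theta^*)$ converges in
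distribution to $N(0,A^{-1}SA^{-1})$.
\end{corollary}

\subsection{Locally strongly convex objectives}\label{sec:local}

If $L=0$, Conditions~\ref{c1} and~\ref{c2} force $\Theta$ to be bounded. The iterates are not
projected, so they can leave $\Theta$. We handle this case under the following condition.

\begin{condition}\label{c4}
The set $\Theta$ contains the closed ball of radius $\tau>0$ about $\theta^*$, and
$\sup_kEe^{a\|\omega_k\|}<\infty$ for some $a>0$.
\end{condition}

\begin{theorem}\label{thm:local}
Assume Conditions~\ref{c1}--\ref{c4} with $L=0$. For all $\theta_0\in\R^d$, $\eta>0$ and
$\alpha\in[0,1)$, the conclusions of Theorem~\ref{thm:main} hold with $C_1$ replaced by
$\tilde C_1=C_1/2+C_0/\tau^2$. Corollary~\ref{cor} also holds, and so does the conclusion of
Theorem~\ref{thm:sgd} when $\alpha>0$.
\end{theorem}

The last restriction is necessary. With i.i.d.\ noise and $\alpha=0$, the final step alone
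gives $\delta_n\ge\eta^2C_0^2\Omega$, which exceeds $\sigma^2\eta/m$ for large $\eta$.

The tail condition holds in Example~\ref{ex}. It cannot be replaced by finite variance.

\begin{proposition}\label{prop:tail}
Let $d=1$, $L=0$ and $\theta_0=\theta^*$. Let the $\omega_k$ be i.i.d.\ Student variables with
$p>2$ degrees of freedom. Then $\bar\delta_n\ge c\,n^{-(1-\alpha)(p-2)}$ for some $c>0$.
\end{proposition}

For $2<p<2+\alpha/(1-\alpha)$ this contradicts even \eqref{source}. Yet
Conditions~\ref{c1}--\ref{c3} can hold, for example with $f(\theta,x)=\log\cosh\theta$ and
$\Theta=[-1,1]$.

\subsection{Summary of theoretical results}

Table~\ref{tab} compares the two settings. In each, the bound for the average uses one
scalar recursion and one function whose expected decrease dominates the linearization error.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Section~\ref{sec:global} & Section~\ref{sec:local}\\
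\midrule
Strong convexity & on $\R^d$ & near $\theta^*$\\
Gradient of the loss & linear growth & bounded\\
Noise & finite variance & exponential moment\\
Recursion solved for & squared distance & hyperbolic cosine of distance\\
Function that telescopes & Huber function & squared distance\\
Order of $\delta_n$ & $n^{-\alpha}$ & $n^{-\alpha}$\\
Order of $\bar\delta_n$ & $n^{-\min(2\alpha,1)}$ & $n^{-\min(2\alpha,1)}$\\
\bottomrule
\end{tabular}
\caption{Hypotheses, tools and upper bounds.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

The inequality that bounds the mean squared error of LDP-SGD also controls the accumulated
nonlinearity of its average. The efficient bound for LDP-ASGD therefore needs no separate
fourth-moment analysis. We have not revisited the privacy guarantees or the excess-loss
bounds of \citet{shi}, which are separate results.

\appendix

\section{Proofs for strongly convex objectives}\label{app:main}

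In both appendices we translate so that $\theta^*=0$, and we write
$R(\theta)=\nabla F(\theta)-A\theta$. Sums without limits run over $1\le k\le n$.

\subsection{Proofs of Propositions \ref{prop:rec} and \ref{prop:abel}}\label{app:tools}

For Proposition~\ref{prop:rec}, put $c=b\eta_{j+1}/\mu$. For $k>j$ we have
$b\eta_k^2\le\mu\eta_kc$, so $v_k-c\le(1-\mu\eta_k)(v_{k-1}-c)$. Iterate, and use
$0\le1-\mu\eta_k\le e^{-\mu\eta_n}$.

For Proposition~\ref{prop:abel}, the sum equals $\sum(a_k-a_{k-1})U_{k-1}-a_nU_n$, which
gives the first claim. The second follows from
$(a_k-a_{k-1})/\sqrt{a_k}\le2(\sqrt{a_k}-\sqrt{a_{k-1}})$. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}

Condition~\ref{c1} permits differentiation under the expectation, so
$E_{k-1}g_k=\nabla F(\theta_{k-1})$. The noise is centered and independent, so
$E_{k-1}\|g_k\|^2\le\sigma^2+L^2\|\theta_{k-1}\|^2$. Thus all iterates are square integrable, and
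\begin{equation}\label{square}
E_{k-1}\|\theta_k\|^2\le\|\theta_{k-1}\|^2-2\eta_k\langle\nabla F(\theta_{k-1}),\theta_{k-1}\rangle
+\eta_k^2(\sigma^2+L^2\|\theta_{k-1}\|^2).
\end{equation}
Assume for now that $\eta L^2\le m$; the last paragraph of Appendix~\ref{app:avg} removes
this assumption for $\alpha>0$. Condition~\ref{c2} gives
$\langle\nabla F(\theta),\theta\rangle\ge m\|\theta\|^2$, and hence
\begin{equation}\label{drift}
E_{k-1}\|\theta_k\|^2\le(1-m\eta_k)\|\theta_{k-1}\|^2+\sigma^2\eta_k^2.
\end{equation}
Since $m\|\theta\|\le\|\nabla F(\theta)\|\le C_0+L\|\theta\|$ on $\R^d$, we have $m\le L$, so
$m\eta\le1$. Proposition~\ref{prop:rec} with $j=0$ gives
$\sup_k\delta_k\le\delta_0+\sigma^2\eta/m$. With $j=\lfloor un\rfloor$ and $0<u<1$, it then gives
\begin{equation}\label{deltan}
\delta_n\le u^{-\alpha}\frac{\sigma^2\eta_n}{m}
+\Big(\delta_0+\frac{\sigma^2\eta}{m}\Big)e^{-(1-u)m\eta n^{1-\alpha}}.
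\end{equation}
Divide by $\eta_n$, let $n\to\infty$, and then let $u\uparrow1$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:avg}

Condition~\ref{c2} gives $\|\nabla F(\theta)\|^2/(2M)\le F(\theta)-F(0)\le M\|\theta\|^2/2$, so
$\|\nabla F(\theta)\|\le M\|\theta\|$. By Condition~\ref{c3},
$A\theta=\lim_{t\downarrow0}\nabla F(t\theta)/t$. Therefore $\|A\|\le M$ and $\|A^{-1}\|\le1/m$.

\medskip\noindent\emph{Step 1: the linearization error is at most an expected decrease.}
Let $\rho=2M/C_1$. Define the concave function $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and
$\phi'(s)=\min(1,\rho/\sqrt s)$. It is chosen so that, with $s=\|\theta_{k-1}\|^2$,
\[
\|R(\theta_{k-1})\|\le\min(C_1s,\,2M\sqrt s)=C_1s\phi'(s).
\]
Put $H_k=\phi(\|\theta_k\|^2)$, a Huber function of $\|\theta_k\|$, and
$D_k=(H_{k-1}-H_k)/\eta_k$. As $\phi$ lies below its tangent at $s$ and $0\le\phi'\le1$,
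inequality \eqref{drift} gives
\[
E_{k-1}H_k\le H_{k-1}+\phi'(s)\big(E_{k-1}\|\theta_k\|^2-s\big)
\le H_{k-1}-m\eta_ks\phi'(s)+\sigma^2\eta_k^2.
\]
Hence, with $K=C_1/m$,
\begin{equation}\label{key}
\|R(\theta_{k-1})\|\le K\,(E_{k-1}D_k+\sigma^2\eta_k).
\end{equation}

\medskip\noindent\emph{Step 2: summation.}
Write $E_{k-1}D_k=D_k-(D_k-E_{k-1}D_k)$ and sum \eqref{key}. By
Proposition~\ref{prop:abel} and \eqref{orth},
\begin{equation}\label{sumR}
\Ln{\sum R(\theta_{k-1})}\le K\{B_n(H)+N_n(D)+\sigma^2n\bar\eta_n\}.
\end{equation}
Let $W_k=g_k-g_k^*$. Then $E_{k-1}W_k=\nabla F(\theta_{k-1})$, so
\[
A\theta_{k-1}+g_k^*=\frac{\theta_{k-1}-\theta_k}{\eta_k}-(W_k-E_{k-1}W_k)-R(\theta_{k-1}).
\]
Sum this identity, and bound the three sums on the right by Proposition~\ref{prop:abel},
\eqref{orth} and \eqref{sumR}. Multiply by $A^{-1}/n$ and use
$n\bar\theta_n=\sum\theta_{k-1}+\theta_n-\theta_0$. The result is \eqref{expansion}, with
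\begin{equation}\label{qn}
q_n=\frac{\sqrt{\delta_0}+\sqrt{\delta_n}}{n}
+\frac{B_n(\theta)+KB_n(H)+N_n(W)+KN_n(D)}{mn}.
\end{equation}

\medskip\noindent\emph{Step 3: the size of $q_n$.}
The derivative of $t\mapsto\phi(t^2)$ is $2\min(t,\rho)$. Therefore
\begin{equation}\label{Dk}
0\le H_k\le2\rho\|\theta_k\|,\qquad
|D_k|\le2\|g_k\|\min(\rho,\|\theta_{k-1}\|+\|\theta_k\|).
\end{equation}
By Theorem~\ref{thm:sgd} and Proposition~\ref{prop:abel}, both $B_n(\theta)$ and $B_n(H)$ are
$o(\sqrt n)$. Next, with $Y_k=C_0(1+\|\omega_k\|)$, we have
$\|g_k\|\le Y_k+L\|\theta_{k-1}\|$. Also $E\|W_k\|^2=E\gamma(\theta_{k-1})$, where
\[
\gamma(\theta)=E\|\nabla f(\theta,x_1)-\nabla f(0,x_1)\|^2\le(2C_0+L\|\theta\|)^2.
\]
So $D_k$ and $W_k$ are bounded in $L^2$, and $q_n=O(n^{-1/2})$.

Now let $\alpha>0$, so that $\theta_k\to0$ in $L^2$. The same bounds show that $D_k^2$ and
$\gamma(\theta_{k-1})$ are uniformly integrable. Both tend to zero in probability. For $D_k$
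this follows from \eqref{Dk}. For $\gamma$, the existence of the Hessian makes
$\nabla f(\cdot,x_1)$ almost surely continuous at $0$, so $\gamma(\theta)\to0$ as $\theta\to0$
by dominated convergence. Hence $D_k\to0$ and $W_k\to0$ in $L^2$, and $q_n=o(n^{-1/2})$.

\medskip\noindent\emph{Step 4: squaring.}
The $g_k^*$ are independent and centered. With $T_n=\tr(A^{-1}S_nA^{-1})\le\sigma^2/m^2$,
inequality \eqref{expansion} therefore gives
\[
\sqrt{\bar\delta_n}\le\sqrt{T_n/n}+\frac{C_1\sigma^2\eta}{m^2(1-\alpha)}\,n^{-\alpha}+q_n.
\]
For $\alpha>1/2$, the square of the right side is $T_n/n+o(1/n)$. For $\alpha=1/2$, it is
$O(1/n)=o(\psi_0(n)/n)$. For $\alpha<1/2$ the middle term dominates, and we use
$(1-\alpha)^2\ge1-2\alpha$ and $\psi_{1-2\alpha}(n)/n\sim n^{-2\alpha}/(1-2\alpha)$. This
proves \eqref{mse}. For $\alpha>1/2$, the right side of \eqref{expansion} is $o(n^{-1/2})$.
Corollary~\ref{cor} then follows from the triangle inequality and the central limit theorem
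for i.i.d.\ sums.

\medskip\noindent\emph{Large initial steps.}
Suppose that $\alpha>0$ and $\eta L^2>m$. Then \eqref{drift}, \eqref{key} and $m\eta_k\le1$
hold for all $k$ beyond some fixed $k_0$. In the proof of Theorem~\ref{thm:sgd}, start from
$j=k_0$ instead of $j=0$. In \eqref{sumR}, the first $k_0$ indices contribute a fixed
square-integrable variable, which adds $O(1/n)$ to $q_n$. Both theorems follow as before. \qed

\begin{remark}
Further assumptions turn \eqref{qn} into a rate. From \eqref{Dk},
\[
|D_k|\le2\{\rho L+(2+\eta L)Y_k\}\|\theta_{k-1}\|+2Y_k\min(\rho,\eta_kY_k),
\]
and $Y_k$ is independent of $\theta_{k-1}$. If $\sup_kE\|\omega_k\|^4<\infty$ and
$\gamma(\theta)\le C\|\theta\|^2$, it follows that
$q_n=O(n^{\alpha/2-1}+n^{-(1+\alpha)/2})$. At $\alpha=2/3$ this gives
$\bar\delta_n=T_n/n+O(n^{-7/6})$, the second-order rate of \citet{bm}. We do not recover the
finer rate $n^{-5/4}$ of \citet{gp}.
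\end{remark}

\section{Proofs for locally strongly convex objectives}\label{app:local}

\subsection{Proof of Theorem \ref{thm:local}}

\emph{The inequality \eqref{key}.}
As before, $\|A^{-1}\|\le1/m$. We claim that, for all $\theta\in\R^d$,
\begin{equation}\label{ray}
\langle\nabla F(\theta),\theta\rangle\ge m\|\theta\|\min(\|\theta\|,\tau),\qquad
\|R(\theta)\|\le2\tilde C_1\|\theta\|\min(\|\theta\|,\tau).
\end{equation}
For $\|\theta\|\le\tau$, these follow from Conditions~\ref{c2} and~\ref{c3}. For
$\|\theta\|>\tau$, put $z=\theta/\|\theta\|$. Convexity along the ray gives
$\langle\nabla F(\theta),z\rangle\ge\langle\nabla F(\tau z),z\rangle\ge m\tau$; compare
\citet[Proposition~2.1]{gb}. Condition~\ref{c3} at $\tau z$ gives
$\tau\|Az\|\le C_0+C_1\tau^2$. Hence
$\|R(\theta)\|\le C_0+\|A\theta\|\le(2C_0/\tau+C_1\tau)\|\theta\|$, as claimed.

Now take $H_k=\|\theta_k\|^2$, so that $D_k=2\langle\theta_{k-1},g_k\rangle-\eta_k\|g_k\|^2$.
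By \eqref{square} and \eqref{ray}, inequality \eqref{key} holds with $K=\tilde C_1/m$. It is
then enough to prove the crude bound
\begin{equation}\label{crude}
E(\|\theta_k\|^2+\|\theta_k\|^4)=O(\eta_k).
\end{equation}
Indeed, \eqref{crude} makes $B_n(\theta)$ and $B_n(H)$ both $o(\sqrt n)$, and it gives
$\Ln{D_k}\le2\sigma\sqrt{\delta_{k-1}}+\eta_k\Ln{Y_k^2}=O(\sqrt{\eta_k})$. Step~2, the
treatment of $W_k$ in Step~3, and Step~4 apply without change.

\medskip\noindent\emph{Proof of \eqref{crude}.}
We use an exponential Lyapunov function, as do \citet{hajek} and \citet{gp}. For
$0<\lambda\le2/\tau$ and $t=\lambda\|\theta\|$, let
\[
V_\lambda(\theta)=2\lambda^{-2}(\cosh t-1)\ge\|\theta\|^2+\lambda^2\|\theta\|^4/12.
\]
Since $\cosh t-1=\sinh t\,\tanh(t/2)\le\sinh t\,\min(t/2,1)$, the first part of \eqref{ray} gives
\[
\langle\nabla V_\lambda(\theta),\nabla F(\theta)\rangle
\ge2m\lambda^{-2}\sinh t\,\min(t,\lambda\tau)\ge m\lambda\tau V_\lambda(\theta).
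\]
The Hessian of $V_\lambda$ has radial eigenvalue $2\cosh t$ and tangential eigenvalues
$2(\sinh t)/t\le2\cosh t$. Also $\cosh(t+s)\le e^s\cosh t$ for $s\ge0$. By Taylor's formula,
\[
V_\lambda(\theta-y)\le V_\lambda(\theta)-\langle\nabla V_\lambda(\theta),y\rangle
+\|y\|^2e^{\lambda\|y\|}\{1+\lambda^2V_\lambda(\theta)/2\}.
\]
Let $b(s)=\sigma^2+s\sup_kE(Y_k^3e^{sY_k})$. This function is nondecreasing. By
Condition~\ref{c4}, it is finite for small $s$ and tends to $\sigma^2$ as $s\downarrow0$. The
inequality $e^v\le1+ve^v$ gives $E_{k-1}(\|g_k\|^2e^{s\|g_k\|})\le b(s)$. Taking
$y=\eta_kg_k$, we obtain, whenever $b(\lambda\eta_k)<\infty$,
\begin{equation}\label{cosh}
E_{k-1}V_\lambda(\theta_k)\le
\Big[1-\eta_k\Big\{m\lambda\tau-\tfrac12\lambda^2\eta_kb(\lambda\eta_k)\Big\}\Big]
V_\lambda(\theta_{k-1})+\eta_k^2b(\lambda\eta_k).
\end{equation}
Fix $\lambda_0\le2/\tau$ so small that $\lambda_0\eta\,b(\lambda_0\eta)\le m\tau$ and
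$\mu:=m\lambda_0\tau/2\le1/\eta$. Then Proposition~\ref{prop:rec} applies to
$v_k=EV_{\lambda_0}(\theta_k)$ with $b=b(\lambda_0\eta)$. Taking $j=0$ and then
$j=\lfloor n/2\rfloor$ gives $v_n=O(\eta_n)$. This proves \eqref{crude}, and with it all
the claims about $\bar\theta_n$.

\medskip\noindent\emph{The constant for the last iterate.}
Let $\alpha>0$, $0<u<1$ and $j=\lfloor un\rfloor$, and put
$G=\{\lambda_0\|\theta_j\|\le2\log n\}$. We have just shown that
$\sup_kEe^{\lambda_0\|\theta_k\|}<\infty$, so $\Pr(G^c)=O(n^{-2})$. By \eqref{crude} and the
Cauchy--Schwarz inequality, $E(\|\theta_n\|^21_{G^c})=O(1/n)=o(\eta_n)$.

On $G$, use $\lambda=2/\tau$. For large $n$ and all $k>j$, the quantity in braces in
\eqref{cosh} is at least $m$, and $m\eta_k\le1$. Apply Proposition~\ref{prop:rec} to
$v_k=E\{V_\lambda(\theta_k)1_G\}$ for $k\ge j$. By the definition of $G$, the value $v_j$ is
bounded by a fixed power of $n$. Hence
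\[
E(\|\theta_n\|^21_G)\le\frac{b(\lambda\eta_{j+1})\,\eta_{j+1}}{m}+v_je^{-(1-u)m\eta n^{1-\alpha}}
\le\Big\{\frac{u^{-\alpha}\sigma^2}{m}+o(1)\Big\}\eta_n.
\]
Letting $u\uparrow1$ gives $\limsup_n\delta_n/\eta_n\le\sigma^2/m$. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Put $\Gamma_n=n\bar\eta_n$, which is of order $n^{1-\alpha}$. The gradients are bounded by
$C_0$, and $\omega_2,\omega_3,\dots$ are centered and independent of $\omega_1$. So
\eqref{alg} gives $|E(\theta_k\mid\omega_1)-C_0\eta\omega_1|\le C_0\Gamma_n$ for
$1\le k\le n$. The same bound holds for $\bar\theta_n$. By Jensen's inequality and the
polynomial tail of the Student law,
\[
\bar\delta_n\ge C_0^2\Gamma_n^2\Pr(\eta|\omega_1|\ge2\Gamma_n)\ge c'\,\Gamma_n^{2-p}
\]
for some $c'>0$. \qed

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi}
Abadi, M., A. Chu, I. Goodfellow, H.~B. McMahan, I. Mironov, K. Talwar, and L. Zhang (2016).
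Deep learning with differential privacy. \emph{Proceedings of ACM CCS}, 308--318.

\bibitem[Bach(2014)]{bach}
Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity
for logistic regression. \emph{Journal of Machine Learning Research} 15, 595--627.
arXiv:1303.6149.

\bibitem[Bach and Moulines(2011)]{bm}
Bach, F. and E. Moulines (2011). Non-asymptotic analysis of stochastic approximation
algorithms for machine learning. \emph{Advances in Neural Information Processing Systems} 24,
451--459.

\bibitem[Chung(1954)]{chung}
Chung, K.~L. (1954). On a stochastic approximation method.
\emph{Annals of Mathematical Statistics} 25, 463--483.

\bibitem[Duchi et~al.(2018)]{duchi}
Duchi, J.~C., M.~I. Jordan, and M.~J. Wainwright (2018). Minimax optimal procedures for
locally private estimation. \emph{Journal of the American Statistical Association} 113,
182--201.

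\bibitem[Dwork et~al.(2006)]{dwork}
Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in
private data analysis. \emph{Theory of Cryptography Conference}, 265--284.

\bibitem[Gadat and Panloup(2023)]{gp}
Gadat, S. and F. Panloup (2023). Optimal non-asymptotic analysis of the Ruppert--Polyak
averaging stochastic algorithm. \emph{Stochastic Processes and their Applications} 156,
312--348. Earlier version: arXiv:1709.03342.

\bibitem[Godichon-Baggioni(2019)]{gb}
Godichon-Baggioni, A. (2019). $L^p$ and almost sure rates of convergence of averaged
stochastic gradient algorithms: locally strongly convex objective.
\emph{ESAIM: Probability and Statistics} 23, 841--873. Numbering as in arXiv:1609.05479.

\bibitem[Hajek(1982)]{hajek}
Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Advances in Applied Probability} 14, 502--525.

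\bibitem[Huber(1964)]{huber}
Huber, P.~J. (1964). Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Kasiviswanathan et~al.(2011)]{kasi}
Kasiviswanathan, S.~P., H.~K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith (2011).
What can we learn privately? \emph{SIAM Journal on Computing} 40, 793--826.

\bibitem[Li et~al.(2026)]{llz}
Li, X., J. Liang, and Z. Zhang (2026). Weak convergence rates for partial-sum processes of
nonlinear stochastic approximation. arXiv:2609.40338.

\bibitem[Meyn and Tweedie(1993)]{mt}
Meyn, S.~P. and R.~L. Tweedie (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

\bibitem[Nguyen et~al.(2018)]{nguyen}
Nguyen, L.~M., P.~H. Nguyen, M. van Dijk, P. Richt\'arik, K. Scheinberg, and M. Tak\'a\v{c}
(2018). SGD and Hogwild! Convergence without the bounded gradients assumption.
\emph{Proceedings of Machine Learning Research} 80, 3750--3758.

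\bibitem[Pelletier(2000)]{pelletier}
Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms.
\emph{SIAM Journal on Control and Optimization} 39, 49--72.

\bibitem[Polyak and Juditsky(1992)]{pj}
Polyak, B.~T. and A.~B. Juditsky (1992). Acceleration of stochastic approximation by
averaging. \emph{SIAM Journal on Control and Optimization} 30, 838--855.

\bibitem[Ruppert(1988)]{ruppert}
Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process.
Technical Report 781, Cornell University.

\bibitem[Shi et~al.(2025)]{shi}
Shi, E., J. Xie, B. Jiang, L. Kong, and X. He (2025). Non-asymptotic analysis of online local
private learning with SGD. arXiv:2507.07041.

\end{thebibliography}
\end{document}
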